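\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\golog}{\textsc{Golog}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lr}{L^{\circ}}
\newcommand{\until}[1]{\mathbin{\mathbf{U}_{#1}}}
\newcommand{\PTA}{\mathit{PTA}(\Sigma,\delta)}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of Fixed-Resource Controller Synthesis for\\
Finite-Domain Golog Programs with Metric Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hofmann and Lakemeyer showed how to synthesize a controller that runs a Golog
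program on a robot platform so that every completed execution meets given
constraints in Metric Temporal Logic (MTL) and has the trace and effects of an
execution of the program. The program is untimed and terminating, its domain is
finite, and its initial state is fully known. The platform is a deterministic
timed automaton, the finitely many constraints are read over finite words, and
the clocks and constants of the controller are fixed in advance. Their
algorithm comes from the MTL control theorem of Bouyer, Bozzelli, and
Chevalier. We give a short proof of the whole result, including that theorem.
It rests on one quasi-order on controller histories, defined directly from the
semantics of MTL, and needs no alternating automata, region graph, timed games,
or better-quasi-orders. The only outside results used are the lemmas of Higman
and K\H{o}nig, the decidability of linear rational arithmetic, and elementary
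facts about finite automata.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \golog{} program \cite{golog} says what a robot should do, but usually not
what its hardware needs in the meantime. A program that fetches an object, for
instance, need not mention that the arm has to be calibrated some seconds
before the grasp. Hofmann and Lakemeyer \cite{hl} describe the hardware by a
timed automaton (TA) and such requirements by formulas of Metric Temporal Logic
(MTL) over finite words. They consider untimed, terminating programs over a
finite domain with a fully known initial state. Their main result
\cite[Theorem~6]{hl} is that the synthesized controller satisfies the
requirements and preserves the program. Synthesis is effective if the platform
is deterministic, the requirements are finitely many, and the controller's
clocks and constants are fixed.

Preservation of the program follows from a single invariant. The difficulty is
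to decide whether a controller exists and to build one, and for this
\cite{hl} invokes a theorem of Bouyer, Bozzelli, and Chevalier \cite{bbc}.

In this paper, we prove both parts directly and under the same assumptions. We
evaluate a formula on an unfinished word by letting an \emph{oracle} answer the
questions that the word leaves open. Roughly, one history of the controller
\emph{covers} another if, for every oracle, it can be timed so as to imitate
any timing of the other. Covering survives the extension of both histories by
the same move, because the new event can be absorbed into the oracle. It is
decidable, because its definition is a sentence of linear arithmetic. By
Higman's lemma, every sufficiently long history has a prefix that is covered by
a shorter prefix. A controller may jump back at that point, so only finitely
many controllers have to be tried.

Section~\ref{sec:related} discusses earlier proofs and what we take from them,
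and Section~\ref{sec:esg} recalls what is needed about programs.
Section~\ref{sec:mtl} contains the new proof of the MTL control theorem.
Sections~\ref{sec:pta} and~\ref{sec:platform} turn the program and the platform
into a plant, and Section~\ref{sec:synthesis} proves the main theorem.
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Ouaknine and Worrell \cite{ow} proved that MTL is decidable over finite words.
They translate a formula into a one-clock alternating timed automaton, encode
its configurations as words by sorting clock values by fractional part, and
apply Higman's lemma. D'Souza and Madhusudan \cite{dm} studied control with
fixed resources and reduced it to a game over a finite symbolic alphabet.
Bouyer, Bozzelli, and Chevalier \cite{bbc} combine the two methods. They form
the product of the plant with the alternating automaton, abstract it to a
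transition system on words of regions, determinize that system,
well-quasi-order the resulting sets of words, and solve the game on a finite
unfolding. Hofmann and Schupp \cite{hs}, see also \cite{thesis}, carry out
these steps directly on \golog{} programs extended with clocks, and obtain the
order from the theory of better-quasi-orders. Brihaye et al.\ \cite{hard} show
that several relaxations of the bound on resources are undecidable.

Several of our ingredients come from this literature. Symbolic histories are
from \cite{dm}, and cutting a branch at a node that is subsumed by an ancestor
is as in \cite{bbc}. Pairs of an until formula and an age, on which our oracles
operate, occur as automaton states in \cite{ow}. Bouyer, Srivathsan, and
Vishwanath \cite{bsv} use related obligations, without a translation to
automata, for satisfiability of the interval fragment of MTL. Our termination
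proof uses the encoding by fractional parts of \cite{ow}, timed automorphisms
as in Clemente, Lasota, and Pi\'orkowski \cite{clp}, and the classical
decomposition of subword-closed languages into products \cite{jullien,acbj}.

Our contribution is the covering relation and the resulting proof. The earlier
proofs run their algorithm on encoded configurations, so they must show that
the automaton is correct, that the encoding induces a bisimulation, and that
successors of codes are computable and compatible with the order. Here codes
appear only in the proof of Lemma~\ref{lem:wqo}. They have no transitions, and
the algorithm never computes them.

\section{Timed \texorpdfstring{$\mathcal{ESG}$}{ESG}}\label{sec:esg}

We use the timed modal situation calculus of \cite{hl}. A \emph{finite-domain
basic action theory} (fd-BAT) $\Sigma$ has finite sets $A_\Sigma$ of actions
and $\cP_\Sigma$ of primitive formulas. It consists of an initial theory
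$\Sigma_0$, a precondition axiom defining $\mathit{Poss}$, and successor state
axioms, none of which mentions time. It is \emph{determinate} if $\Sigma_0$
decides each member of $\cP_\Sigma$. We fix such a $\Sigma$ and a world
$w_\Sigma$ that satisfies it. A \emph{trace} is a sequence
$z=(a_1,t_1)\dots(a_n,t_n)$ of actions with non-decreasing rational timestamps.
Its \emph{state} is
\[
  s(z)=\{f\in\cP_\Sigma \mid w_\Sigma,z\models f\}.
\]
Quantifiers range over the finite domain, so a fluent formula restricted to
$\Sigma$ is a Boolean combination of members of $\cP_\Sigma$. Programs over
$\Sigma$ are given by
\[
  \delta ::= a \;\mid\; \alpha? \;\mid\; \delta;\delta \;\mid\;
  (\delta|\delta) \;\mid\; \pi x.\,\delta \;\mid\; \delta\|\delta \;\mid\;
  \delta^*,
\]
where actions and tests are restricted to $\Sigma$ and $\pi$ picks from the
finite domain. Steps $\la z,\delta\ra\to\la z\cdot(a,t),\delta'\ra$ and final
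configurations are defined by recursion on $\delta$. We need only two features
of these rules: they consult the world only to evaluate tests and
$\mathit{Poss}$ after $z$, and they allow any $t$ that is not earlier than the
end of $z$. The set $\|\delta\|_{w_\Sigma}$ consists of the traces $z$ with
$\la\la\ra,\delta\ra\to^*\la z,\delta'\ra$ for some final $\la z,\delta'\ra$.
The program is \emph{terminating}, or induces only finite traces, if no
infinite sequence of steps starts in $\la\la\ra,\delta\ra$.

The theory $\Sigma_0$ yields $s(\la\ra)$, the successor state axioms yield
$s(z\cdot(a,t))$ from $s(z)$ and $a$, and $s(z)$ decides all tests and
preconditions. By induction on $z$, the state $s(z)$, the finality of
$\la z,\delta\ra$, and the finitely many pairs $(a,\delta')$ available in
$\la z,\delta\ra$ are therefore \emph{computable and independent of the
timestamps}.

\section{MTL Synthesis}\label{sec:mtl}

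\subsection{The Control Problem}

A \emph{letter} is a subset of a fixed finite set of propositions. A
\emph{timed word} is a finite sequence
$\rho=(\sigma_1,t_1)\dots(\sigma_n,t_n)$ of letters with rational timestamps
$0=t_0\le t_1\le\dots\le t_n$. MTL formulas are built from propositions with
$\neg$, $\wedge$, and $\until{I}$, where $I$ is an interval with rational or
infinite endpoints. A proposition holds at position $i$ if it belongs to
$\sigma_i$, and $\alpha\until{I}\beta$ holds at $i$ if
\begin{equation}\label{eq:until}
  \text{for some $j$ with $i<j\le n$: $t_j-t_i\in I$, $\beta$ holds at $j$,
  and $\alpha$ holds at all $k$ with $i<k<j$.}
\end{equation}
The language $L(\phi)$ consists of the nonempty words in which $\phi$ holds at
position~$1$. For a set of formulas, $L(\Phi)=\bigcap_{\phi\in\Phi}L(\phi)$.

A \emph{symbolic transition system} (STS) $\mathcal{T}$ has locations, an
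initial location, accepting locations, and transitions labeled $(\sigma,g,Y)$.
Here $\sigma$ is a letter, the guard $g$ is a conjunction of comparisons of
clocks with constants, and $Y$ is the set of clocks to be reset. Clocks start
at $0$. We write $\Lr(\mathcal{T})$ for the timed words that have a run and
$L(\mathcal{T})$ for those that have an accepting run. An STS is
\emph{deterministic} if distinct transitions with the same source and letter
have disjoint guards. It is a TA if it is finite. The composition
$\cP\parallel\cC$ synchronizes on letters, conjoins guards, unites resets, and
accepts if both components do. For a \emph{granularity} $\mu=(X,m,K)$, a guard
is \emph{$\mu$-granular} if it uses only clocks from the finite set $X$ and
constants from $\{0,\frac1m,\dots,\frac Km\}$.

\begin{definition}[Controller \cite{bbc,hl}]\label{def:control}
Let the \emph{plant} $\cP$ be a TA with clocks $X_\cP\subseteq X$ and
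$\mu$-granular guards, and let $E$ be a set of \emph{environment} letters. A
\emph{$\mu$-controller} is a deterministic, possibly infinite STS $\cC$ that
has $\mu$-granular guards, resets only clocks in $X\setminus X_\cP$, accepts in
all locations, and satisfies the following for each
$\rho\in\Lr(\cP\parallel\cC)$:
\begin{enumerate}
  \item every word $\rho\cdot(\sigma,t)\in\Lr(\cP)$ with $\sigma\in E$ is in
    $\Lr(\cP\parallel\cC)$;
  \item if $\rho$ has a one-letter extension in $\Lr(\cP)$, then it has one in
    $\Lr(\cP\parallel\cC)$.
\end{enumerate}
It \emph{controls $\cP$ against $\Phi$} if
$L(\cP\parallel\cC)\subseteq L(\Phi)$.
\end{definition}

In \cite{hl}, the two conditions are written with $L$ in place of $\Lr$, so
that they apply to accepted words only. We treat both versions at once: all
that follows holds verbatim if $\Lr$ is read as $L$.

For the rest of this section, fix $\mu$, $E$, a deterministic plant $\cP$, and
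a formula $\phi$. After rescaling time, the constants of $\mu$ and the finite
interval endpoints of $\phi$ are integers. Let $N$ be an integer greater than
all of them.

\subsection{Histories}

A \emph{cell} is a satisfiable guard that specifies how each clock in $X$
compares with each constant of $\mu$. The cells partition the clock valuations,
and every $\mu$-granular guard is a union of cells. By splitting transitions,
we may assume that a controller uses only \emph{moves} $b=(\sigma,g,Y)$, where
$g$ is a cell and $Y\subseteq X\setminus X_\cP$. There are finitely many moves.
Those that leave one location form a \emph{menu}, that is, a set with at most
one move for each pair $(\sigma,g)$.

A \emph{history} is a sequence of moves
$\gamma=(\sigma_1,g_1,Y_1)\dots(\sigma_n,g_n,Y_n)$. A word
$\rho=(\sigma_1,t_1)\dots(\sigma_n,t_n)$ \emph{realizes} $\gamma$ if $\cP$ has
a run on $\rho$ in which, when each $Y_i$ is also reset at event $i$, each
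$g_i$ holds just before the resets of event $i$. The plant is deterministic and
its guards are unions of cells, so $\gamma$ alone determines the transitions of
this run and hence all resets. Each clock value at an event is thus a
difference $t_j-t_i$ with indices known from $\gamma$. Therefore:
\begin{quote}
  ($*$)\quad Whether $t_1,\dots,t_n$ give a realization of $\gamma$ is a
  Boolean combination, computable from $\gamma$, of comparisons of differences
  $t_j-t_i$ ($0\le i\le j\le n$) with integers.
\end{quote}

The \emph{ages} of $\rho$ are the numbers $u_i=\min(t_n-t_i,N)$ for
$0\le i\le n$. The \emph{snapshot} $(q,\nu)$ of a realization consists of the
last location of the plant and the last values of all clocks, capped at $N$.
Each $\nu(x)$ is an age. Since no guard can notice the cap, the snapshot
determines which plant transitions and moves are possible after any given
delay, and which snapshot results.

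\begin{definition}[Safe Menus]
A menu $M$ is \emph{safe at} $\gamma$ if every realization $\rho$ of $\gamma$
satisfies the following, where $M$ \emph{permits} the extensions of $\rho$ that
realize $\gamma b$ for some $b\in M$.
\begin{itemize}
  \item[(S1)] If $\rho\in L(\cP)$, then $\rho\in L(\phi)$.
  \item[(S2)] If $\rho\in\Lr(\cP)$, then among the one-letter extensions of
    $\rho$ in $\Lr(\cP)$, the menu permits all that end in a letter of $E$, and
    it permits at least one if there are any.
\end{itemize}
\end{definition}

Let $\cC$ be a deterministic STS that is labeled with moves and accepts in all
locations. A word has a run in $\cP\parallel\cC$ iff it realizes a history that
$\cC$ can read, and this history is unique. So Definition~\ref{def:control}
says:
\begin{quote}
  ($\dagger$)\quad $\cC$ is a $\mu$-controller that controls $\cP$ against
  $\phi$ iff, for each history $\gamma$ that $\cC$ can read, its menu after
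  $\gamma$ is safe at $\gamma$.
\end{quote}

\subsection{Covering}

Let $U$ be the set of until subformulas of $\phi$. An \emph{oracle} is any
function $O\colon[0,N]\cap\Q\to 2^U$. Truth \emph{under $O$} is defined like
ordinary truth, except that $\theta=\alpha\until{I}\beta$ holds at $i$ iff
\eqref{eq:until} holds or
\begin{equation}\label{eq:oracle}
  \text{$\alpha$ holds at all $k$ with $i<k\le n$, and $\theta\in O(u_i)$.}
\end{equation}
In both clauses, $\alpha$ and $\beta$ are evaluated under $O$. Intuitively,
$\theta\in O(u)$ promises that the future will fulfill an instance of $\theta$
that has been pending for time $u$. An oracle need not correspond to any actual
future. The \emph{verdict} $v(\rho,O)$ of a nonempty word is the truth value of
$\phi$ at position~$1$ under $O$. The oracle with constant value $\emptyset$
gives the ordinary semantics.

\begin{definition}[Covering]
A nonempty history $\eta$ \emph{covers} a nonempty history $\gamma$ if, for
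every realization $\rho$ of $\gamma$ and every oracle $O$, there is a
realization $\rho'$ of $\eta$ such that
\begin{itemize}
  \item[(i)] $\rho'$ and $\rho$ have the same snapshot,
  \item[(ii)] every age of $\rho'$ is an age of $\rho$, and
  \item[(iii)] $v(\rho',O)=v(\rho,O)$.
\end{itemize}
\end{definition}

Covering is reflexive and transitive. We first show that a controller may treat
a history like one that covers it.

\begin{lemma}\label{lem:mono}
If $\eta$ covers $\gamma$, then
\begin{enumerate}
  \item every menu that is safe at $\eta$ is safe at $\gamma$, and
  \item $\eta b$ covers $\gamma b$ for every move $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For a given menu, (S1) and (S2) depend only on the snapshot of a realization
and on its verdict under the empty oracle.

2. Take an oracle $O$ and a realization of $\gamma b$. The latter consists of a
realization $\rho$ of $\gamma$, followed after some delay $d$ by the letter
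$\sigma$ of $b$. For any nonempty word $\xi$, let $\xi^+$ be $\xi$ followed by
$\sigma$ after delay $d$. The set $S$ of subformulas that hold under $O$ at the
last position of $\xi^+$ depends only on $\sigma$ and $O(0)$, and not on $\xi$.
Define an oracle $O^-$ by putting $\theta=\alpha\until{I}\beta$ into $O^-(u)$
iff
\[
  \bigl(\beta\in S\text{ and }u+d\in I\bigr)\quad\text{or}\quad
  \bigl(\alpha\in S\text{ and }\theta\in O(\min(u+d,N))\bigr).
\]
At each position of $\xi$, a subformula holds in $\xi^+$ under $O$ iff it holds
in $\xi$ under $O^-$. This follows by induction on the subformula. For
$\theta$, witnesses $j$ inside $\xi$ are the same on both sides. The other ways
for $\theta$ to hold in $\xi^+$ are a witness at the new position and clause
\eqref{eq:oracle}. They correspond to the two displayed alternatives, so
together they amount to clause \eqref{eq:oracle} for $\xi$ and $O^-$. Capping
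$u$ is harmless because $N$ exceeds the finite endpoints of $I$. In particular,
$v(\xi^+,O)=v(\xi,O^-)$.

Now choose a realization $\rho'$ of $\eta$ that satisfies (i)--(iii) for $\rho$
and $O^-$. By (i), $\rho'^+$ realizes $\eta b$ and has the same snapshot as
$\rho^+$. The ages of $\xi^+$ are $0$ and the numbers $\min(u+d,N)$ for the
ages $u$ of $\xi$, so (ii) carries over. Finally,
$v(\rho'^+,O)=v(\rho',O^-)=v(\rho,O^-)=v(\rho^+,O)$.
\end{proof}

Condition (ii) is there to make the quantifier over oracles finite.

\begin{lemma}\label{lem:dec}
It is decidable whether a menu is safe at a history, and whether one history
covers another.
\end{lemma}

\begin{proof}
The first-order theory of $(\Q,+,<,0,1)$ is decidable \cite{fr}. For words of a
fixed length with fixed letters, it expresses realization by ($*$), as well as
ages, snapshots, guards, and clause \eqref{eq:until}. Hence safety is a
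sentence of this theory, with quantifiers over timestamps. In the definition of
covering, (ii) ensures that $O$ is consulted only at the ages $u_0,\dots,u_n$
of $\rho$. So replace ``for every oracle'' by a conjunction over all
$O_0,\dots,O_n\subseteq U$, each with the premise that $u_i\ne u_j$ whenever
$O_i\ne O_j$. Replace ``$\theta\in O(u)$'' by
$\bigvee_{i:\,\theta\in O_i}u=u_i$. This again gives a sentence of the theory.
\end{proof}

It remains to show that covering cannot be avoided forever. A quasi-order is a
\emph{well-quasi-order} if every infinite sequence $x_1,x_2,\dots$ has $i<j$
with $x_i\le x_j$. Higman's lemma \cite{higman} states that the finite lists
over a well-quasi-order are again well-quasi-ordered, where one list is below
another if it is termwise below a subsequence of the other. We need the
following known consequence. A \emph{subword} is a not necessarily contiguous
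subsequence.

\begin{lemma}\label{lem:sets}
Let $W_1,W_2,\dots$ be finite sets of words over a finite alphabet $\Lambda$.
There are $i<j$ such that every word in $W_j$ has a subword in $W_i$.
\end{lemma}

\begin{proof}
Let $D_i$ be the set of words with no subword in $W_i$. It is regular and
closed under subwords. It suffices to find $i<j$ with $D_i\subseteq D_j$.

An accepting path of a finite automaton for $D_i$ passes through distinct
strongly connected components $S_0,\dots,S_k$, changing components on letters
$\lambda_1,\dots,\lambda_k$. If $\Delta_p$ is the set of letters on edges
inside $S_p$, the word of the path lies in the product
\[
  \Delta_0^*\,\{\varepsilon,\lambda_1\}\,\Delta_1^*\cdots
  \{\varepsilon,\lambda_k\}\,\Delta_k^*.
\]
Every word of this product is a subword of an accepted word, since the edges of
a component can be visited in any order and any number of times. So $D_i$ is
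the union of the finitely many products obtained in this way.

View $D_i$ as a list of products, and each product as a list over the finite
set of factors $\Delta^*$ and $\{\varepsilon,\lambda\}$. Two applications of
Higman's lemma give $i<j$ such that every product of $D_i$ is a subsequence of
a product of $D_j$. All factors contain $\varepsilon$, so $D_i\subseteq D_j$.
\end{proof}

\begin{lemma}\label{lem:wqo}
In every infinite sequence $\gamma_1,\gamma_2,\dots$ of nonempty histories,
some $\gamma_i$ covers some $\gamma_j$ with $i<j$.
\end{lemma}

\begin{proof}
Given a realization $\rho$ with snapshot $(q,\nu)$ and an oracle $O$, give each
age $u$ the label
\[
  \bigl(\lfloor u\rfloor,\ O(u),\ \{x\in X\mid\nu(x)=u\}\bigr).
\]
The \emph{code} of $(\rho,O)$ is a word with one symbol for each fractional
part $r$ of an age, in increasing order of $r$. The symbol records the set of
labels of the ages with fractional part $r$, whether $r=0$, the location $q$,
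and the verdict $v(\rho,O)$. The value $r=0$ always occurs, because $u_n=0$.
All codes are words over one finite alphabet, and codes for a history of length
$n$ have length at most $n+1$. Apply Lemma~\ref{lem:sets} to the sets of codes
arising from $\gamma_1,\gamma_2,\dots$, and let $i<j$ be the resulting indices.

Take a realization $\rho$ of $\gamma_j$ with snapshot $(q,\nu)$, and an oracle
$O$. Their code has as a subword the code of some $(\tilde\rho,\tilde O)$,
where $\tilde\rho$ realizes $\gamma_i$. Then $\tilde\rho$ has a snapshot
$(q,\tilde\nu)$ with the same $q$, and $v(\tilde\rho,\tilde O)=v(\rho,O)$. The
subword embedding is a strictly increasing map from the fractional parts for
$\tilde\rho$ to those for $\rho$, and it fixes $0$. Extend it piecewise
linearly to an increasing bijection $h\colon\Q\to\Q$ with $h(u+1)=h(u)+1$. For
each age $u$ of $\tilde\rho$, the number $h(u)$ is an age of $\rho$ with the
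same label. Hence
\begin{equation}\label{eq:labels}
  O(h(u))=\tilde O(u)\ \text{ for all ages $u$ of $\tilde\rho$},\qquad
  h(\tilde\nu(x))=\nu(x)\ \text{ for all $x\in X$}.
\end{equation}

Obtain $\rho'$ from $\tilde\rho$ by replacing its timestamps
$\tilde t_0,\dots,\tilde t_n$ with
\[
  t'_k=h(\tilde t_n)-h(\tilde t_n-\tilde t_k).
\]
Then $t'_0=0$. Since $h$ is increasing and commutes with adding integers,
$t'_l-t'_k$ compares with every integer as $\tilde t_l-\tilde t_k$ does. By
($*$), $\rho'$ realizes $\gamma_i$. As $h$ fixes $0$ and $N$, the $k$-th age of
$\rho'$ is the image under $h$ of the $k$-th age of $\tilde\rho$. This gives
(ii), and with \eqref{eq:labels} it gives (i). Evaluating $\rho'$ under $O$ and
$\tilde\rho$ under $\tilde O$ involves the same letters, the same outcomes of
interval tests and, by \eqref{eq:labels}, the same oracle answers. Thus
$v(\rho',O)=v(\tilde\rho,\tilde O)=v(\rho,O)$, which is (iii).
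\end{proof}

\subsection{Finite Controllers}

We can now prove the control theorem of \cite{bbc}.

\begin{theorem}\label{thm:mtl}
Given a granularity $\mu$, a deterministic plant $\cP$ with $\mu$-granular
guards, a set $E$ of environment letters, and an MTL formula $\phi$ over finite
words, it is decidable whether some $\mu$-controller controls $\cP$ against
$\phi$. If so, a finite one can be computed.
\end{theorem}

\begin{proof}
Let $T$ be the set of histories in which no nonempty prefix, including the
history itself, is covered by a shorter nonempty prefix. It is a finitely
branching tree, and it has no infinite branch by Lemma~\ref{lem:wqo}. So it is
finite by K\H{o}nig's lemma, and it can be computed level by level by
Lemma~\ref{lem:dec}. For $\eta\in T$ and a move $b$, let $\nxt(\eta,b)$ be the
shortest nonempty prefix of $\eta b$ that covers $\eta b$. This is a member of
$T$: either it is a prefix of $\eta$, or it is $\eta b$ and no shorter prefix
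covers $\eta b$.

A \emph{candidate} assigns a menu $M_\eta$ to each $\eta\in T$. We regard it as
a deterministic TA with locations $T$, all accepting, that starts in the empty
history and goes from $\eta$ to $\nxt(\eta,b)$ on each $b\in M_\eta$. Call it
\emph{good} if $M_\eta$ is safe at $\eta$ for every $\eta$ that is reachable in
its transition graph. There are finitely many candidates, and by
Lemma~\ref{lem:dec} we can test each of them. Two claims complete the proof.

\emph{Every good candidate controls $\cP$ against $\phi$.} Suppose that it
reaches $\eta$ on reading $\gamma$. If $|\gamma|\le1$, then $\eta=\gamma$. If
$\eta$ covers $\gamma$, then $\nxt(\eta,b)$ covers $\eta b$, which covers
$\gamma b$ by Lemma~\ref{lem:mono}(2). By induction, $\eta$ covers $\gamma$
whenever $\gamma$ is nonempty. So $M_\eta$ is safe at $\gamma$ by
Lemma~\ref{lem:mono}(1), and ($\dagger$) applies.

\emph{If some $\cC$ controls $\cP$ against $\phi$, then some candidate is
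good.} Let $M_\eta$ be the menu of $\cC$ after $\eta$ if $\cC$ can read $\eta$,
and let it be empty otherwise. If $b\in M_\eta$, then $\cC$ can read $\eta b$
and hence its prefix $\nxt(\eta,b)$. So $\cC$ can read every reachable $\eta$,
and $M_\eta$ is safe at $\eta$ by ($\dagger$).
\end{proof}

\section{Constructing a TA from a Program}\label{sec:pta}

We use the automaton of \cite{hl}. Since timestamps do not affect states,
steps, or finality (Section~\ref{sec:esg}), we omit them from its locations.

\begin{definition}[Program Automaton \cite{hl}]
The automaton $\PTA$ has no clocks. Its locations are an initial location $q_0$
and the pairs $(z,\delta')$ reachable from it by the following transitions:
\begin{enumerate}
  \item from $q_0$ to $(\la\ra,\delta)$ on the letter $s(\la\ra)$;
  \item from $(z,\delta')$ to $(z\cdot a,\delta'')$ on the letter
    $s(z\cdot a)\cup\{a\}$, if $\la z,\delta'\ra\to\la z\cdot a,\delta''\ra$;
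  \item from $(z,\delta')$ to itself on the letter $s(z)$.
\end{enumerate}
The accepting locations are the pairs that are final configurations.
\end{definition}

Each configuration has finitely many successors up to timestamps, and they are
computable. If $\delta$ is terminating, $\PTA$ is therefore finite by
K\H{o}nig's lemma, and it can be computed.

The \emph{induced trace} $\tr(\rho)$, written $\mu(\rho)$ in \cite{hl}, lists
in order the pairs $(a,t_i)$ with $a\in\sigma_i\cap A_\Sigma$.

\begin{lemma}\label{lem:inv}
Suppose that a run of $\PTA$ on a word $\rho$ with last letter $\sigma$ ends in
$(z,\delta')$. Then $z$ is the action sequence of $\tr(\rho)$, and
\[
  \la\la\ra,\delta\ra\to^*\la\tr(\rho),\delta'\ra
  \qquad\text{and}\qquad \sigma\cap\cP_\Sigma=s(\tr(\rho)).
\]
\end{lemma}

\begin{proof}
By induction on the run. After the first transition, $z$ and $\tr(\rho)$ are
empty and $\delta'=\delta$. A transition of type~2 appends the same action to
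both by a program step, which is available at the timestamp in question. A loop
changes neither them nor $\delta'$. Every letter that leads into $(z,\delta')$
meets $\cP_\Sigma$ in $s(z)$.
\end{proof}

\section{Platform Models}\label{sec:platform}

A \emph{platform model} is a TA $\cR$ whose letters contain no symbol of
$\cP_\Sigma\cup A_\Sigma$. In the product $\PTA\times\cR$, both components take
a transition simultaneously. The product reads the union of their letters, uses
the guard and resets of $\cR$, and accepts if both components do. Intersecting
its letters with $\cP_\Sigma\cup A_\Sigma$ thus projects each run to a run of
$\PTA$, and preserves acceptance and the induced trace.

Plants are required to be deterministic in \cite{hl}. It is enough to ask this
of $\cR$. The automaton $\PTA$ can be nondeterministic, for example for
$(a;b)|(a;c)$, but it has no clocks, so we may replace it by its subset
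automaton on nonempty sets of locations. This makes the product $\cP$
deterministic. It changes neither $L$ nor $\Lr$ of $\cP$ or of any
$\cP\parallel\cC$, so the controllers stay the same.

\section{Synthesizing a Controller}\label{sec:synthesis}

In \cite{hl}, the environment owns the letters that contain the end of an
action. We allow any set $E$. As in the proofs of \cite{hl}, for a prefix
$\rho'$ of an execution and a fluent formula $\alpha$, the notation
$\rho'\models\alpha$ refers to the current state. It means that $\alpha$ holds
in the last letter of $\rho'$, or in $s(\la\ra)$ if $\rho'$ is empty.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a determinate fd-BAT, $\delta$ a terminating program over
$\Sigma$, $\cR$ a platform model, and $\Phi$ a set of MTL formulas. Let
$\cP=\PTA\times\cR$. Fix a set of environment letters and a granularity $\mu$
that includes the clocks and constants of $\cR$.
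\begin{itemize}
  \item[(a)] If $\cR$ is deterministic and $\Phi$ is finite, one can decide
    whether some $\mu$-controller controls $\cP$ against $\Phi$, and synthesize
    a finite one if so.
  \item[(b)] Let $\cC$ be the synthesized controller, or any $\mu$-controller
    that controls $\cP$ against $\Phi$, and let
    $\mathcal{L}=L(\cP\parallel\cC)$. Then:
    \begin{enumerate}
      \item $\mathcal{L}\subseteq L(\Phi)$.
      \item If $\rho=\rho'\cdot\rho''\in\mathcal{L}$, then
        $\tr(\rho)\in\|\delta\|_{w_\Sigma}$, and every fluent formula $\alpha$
        restricted to $\Sigma$ satisfies
        \[
          \rho'\models\alpha\iff w_\Sigma,\tr(\rho')\models\alpha.
        \]
    \end{enumerate}
\end{itemize}
\end{theorem}

\begin{proof}
For (a), compute $\cP$, make it deterministic as in Section~\ref{sec:platform},
and apply Theorem~\ref{thm:mtl} to $\phi=\bigwedge\Phi$. That theorem also
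shows that the output controls $\cP$ against $\Phi$, which is the inclusion in
(b)(1).

For (b)(2), project an accepting run of $\cP\parallel\cC$ on $\rho$ to $\PTA$.
It ends in a final configuration, so $\tr(\rho)\in\|\delta\|_{w_\Sigma}$ by
Lemma~\ref{lem:inv}. If $\rho'$ is nonempty, the same lemma, applied to the
part of the run on $\rho'$, shows that the last letter of $\rho'$ meets
$\cP_\Sigma$ in $s(\tr(\rho'))$. Both sides of the equivalence therefore
evaluate the Boolean combination $\alpha$ in this state. If $\rho'$ is empty,
both evaluate it in $s(\la\ra)$.
\end{proof}

Part (b) is Theorem~6 of \cite{hl}, and part (a) is the decision procedure that
supplies its controller.

\section{Conclusion}\label{sec:conclusion}

We have reproved the synthesis theorem of Hofmann and Lakemeyer for terminating
programs over determinate finite-domain theories, together with the
fixed-resource MTL control theorem on which it depends. The first reduces to
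one invariant once the second is available. The second follows from three
properties of covering: it is compatible with moves and safety, it is
decidable, and it occurs in every infinite sequence of histories.

The gain is in the proof, and we claim no improvement in running time. Already
satisfiability of MTL over finite words is not primitive recursive \cite{ow}.
As in \cite{hl}, the guarantees concern completed executions, and the
definition of a controller does not force the program to complete. The argument
uses nothing about (S2) except that it depends only on the snapshot and the
menu and is expressible in linear arithmetic. It therefore applies to any other
rule of interaction with the environment that can be stated as such a condition
on menus.

\end{document}
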